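\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\mi}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf On the Loss of Multistability in the Finite Kuramoto Model with Uniform Random Frequencies on Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kuramoto model with coupling $K$ on deterministic networks with $n$ nodes and minimum degree at least $\mu(n-1)$, where $\mu>0$ is fixed. The natural frequencies are independent and uniform on $[-\Omega,\Omega]$. Ling proved that the stable equilibrium is unique if $\mu>0.7929$ and the frequencies are small. We show that widely spread frequencies also force uniqueness. If the second largest adjacency eigenvalue is at most $\lambda n$ and $\pi\lambda/4<\Omega/K<\pi\mu/4$, then almost surely there is exactly one stable equilibrium for all large $n$. This window is nonempty for every $\mu>1/2$, well below the critical connectivity $0.6929\ldots$ of identical oscillators. Examples show that the value $1/2$ and both constants $\pi/4$ are optimal. The main example is the Wiley--Strogatz--Girvan ring of density $p$. We find the exact frequency range at which its stable twisted equilibria disappear as $n\to\infty$, a boundary that Ling observed numerically. For sufficiently small fixed $p$, we prove that this is also the exact boundary between multistability and uniqueness.
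\end{abstract}

\section{Introduction}\label{s:intro}

Kuramoto~\cite{Kura75} described synchronization as a competition between coupling, which pulls oscillators together, and differences in natural frequency, which drive them apart. On a simple undirected network with adjacency matrix $A=(a_{ij})$, his model is
\begin{equation}\label{model}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),\qquad 1\le i\le n.
\end{equation}
The network can make several stable synchronized states coexist. Ling~\cite{Ling20} proved that this does not happen if every degree is at least $\mu(n-1)$, $\sum_i\omega_i=0$, and
\begin{equation}\label{eq:ling}
\|\omega\|_\infty<K\Big(\sqrt{\mu-3/4}+\mu-1\Big).
\end{equation}
There is then exactly one stable equilibrium, and its phases lie in a quarter circle. Condition~\eqref{eq:ling} requires $\mu>(3-\sqrt2)/2\approx0.7929$.

To test this bound, Ling simulated ring networks with uniformly distributed frequencies, starting from a twisted state. The twist survived when the frequencies were weak. When they were stronger it disappeared, and the oscillators settled in a cohesive state. Explaining the boundary between these regimes was left open~\cite[Section 3.2]{Ling20}. The experiment suggests a route to uniqueness that no smallness condition can detect, so we ask:
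\begin{equation}\label{question}
\textit{How widely must the frequencies be spread to destroy multistability?}
\end{equation}

\subsection{Earlier works and our contribution}

For identical oscillators, the connectivity that guarantees a unique stable state was lowered in~\cite{Taylor12,LXB19,LS20} and reached $3/4$ in~\cite{KST21}. Lepsveridze and Zhang~\cite{LZ26} went below $3/4$. A computer-assisted proof by O'Keeffe~\cite{OK26} gives the critical value $\mu_c=0.6929077\ldots$. Consequently no condition of the form $\|\omega\|_\infty<Kf(\mu)$, with $f(\mu)>0$, can give uniqueness for $\mu<\mu_c$. Strong spectral expansion is another sufficient condition for identical oscillators~\cite{ABKSST}. An arbitrary fixed spectral gap is not enough, because the rings of Wiley, Strogatz and Girvan have stable twisted states up to density $0.6809\ldots$~\cite{WSG06,MT15}.

For non-identical oscillators on the complete graph, stable locked states are well understood~\cite{AR04,MS05}. The locking threshold $\Omega/K=\pi/4$ for the uniform law goes back to Ermentrout~\cite{Erm85}. Kuramoto's self-consistency equation was extended to networks in~\cite{ROH05}, and the largest adjacency eigenvalue governs the onset of coherence~\cite{ROH05,CM16}. The work closest to our ring example is that of Omel'chenko, Wolfrum and Laing~\cite{OWL14}. They found the Eckhaus instability of partially coherent twisted states in a continuum model with Lorentzian frequencies. The robustness of twisted states to heterogeneity is studied numerically in~\cite{Ring25}.

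We give two answers to~\eqref{question}. The first is a uniqueness theorem that covers \emph{all} stable equilibria of a large finite network. It is governed by the \emph{second} adjacency eigenvalue and needs only a fixed one-sided gap. For random frequencies in a suitable range, it extends existence and uniqueness to every $\mu>1/2$. The second is an explicit boundary for the rings in Ling's experiment. It shows that the constant in the first result is optimal.

Several of our tools are borrowed. The self-consistency equation is that of~\cite{Kura75,ROH05}. We treat the Jacobian as a diagonal matrix minus a low-rank one, as in~\cite{MS05}. Lemma~\ref{lem:local} is a persistence statement in the spirit of~\cite{BHW24}, and Lemma~\ref{lem:aligned} uses Krasnosel'skii's comparison argument for sublinear maps. The matrix $L_h$ in Section~\ref{ss:unique} is an averaged analogue of the dual certificate for angular synchronization~\cite{BBS17}. The new point is that the spread of the frequencies bounds its diagonal from below, at every stable equilibrium simultaneously.

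\subsection{Organization}
Section~\ref{s:theorem} states the results and explains in what sense they are sharp. Section~\ref{s:numerics} evaluates the boundary. Section~\ref{s:proofs} contains the proofs.

\subsection{Notation}
We identify $\CC$ with $\RR^2$ and write $a\cdot b=\re(a\bar b)$. Inner products are normalized: $\lag u,v\rag=n^{-1}\sum_ju_j\cdot v_j$ and $\|v\|^2=\lag v,v\rag$. Integrals and Fourier coefficients on the circle use the uniform probability measure. The second \emph{smallest} eigenvalue of a real symmetric operator $Z$ is $\lambda_2(Z)$. Scalar functions act on vectors entrywise. We put $W=A/n$, so that $\|Wv\|_\infty\le\|v\|$.

\section{Preliminaries and main theorems}\label{s:theorem}

Fix $K,\Omega>0$ and a deterministic sequence of networks with $n\to\infty$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-\Omega,\Omega]$. In the rotating frame the frequencies are
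\[
\omega_i=\xi_i-\frac1n\sum_{j=1}^n\xi_j,
\]
and frequency-synchronized solutions are equilibria of~\eqref{model}. We say that a statement holds \emph{eventually} if, almost surely, it holds for all sufficiently large $n$.

\begin{definition}[Stability and cohesiveness]
Let $J(\theta)$ be the Laplacian matrix with weights $a_{ij}\cos(\theta_i-\theta_j)$. An equilibrium is stable if $\lambda_2(J(\theta))>0$. Equilibria are counted up to a common rotation. We write $\theta\in\Delta(\gamma)$ if an arc of length less than $\gamma$ contains all the phases.
\end{definition}

\begin{definition}[Dense networks and rings]
A network is $\mu$-dense if every degree is at least $\mu(n-1)$. For $0<p<1$, the WSG network of density $p$ places node $j$ at $x_j=2\pi j/n$ on a circle and joins it to the $\lfloor np/2\rfloor$ nearest nodes on each side.
\end{definition}

\begin{definition}[Local field and twisted states]
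The local field of $\theta$ is $h=Ws$, where $s_j=e^{\mi\theta_j}$. On a WSG network, $\theta$ is $\delta$-twisted if $\max_j|h_j-ze^{\pm\mi x_j}|\le\delta$ for some $z\in\CC$ and one choice of sign.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\mu>0$ and $\lambda\ge0$. Suppose that the networks are $\mu$-dense and that the second largest eigenvalue of $A$ is at most $\lambda n$. If
\begin{equation}\label{eq:main}
\frac\pi4\,\lambda<\frac\Omega K<\frac\pi4\,\mu,
\end{equation}
then eventually~\eqref{model} has exactly one stable equilibrium. If also $\Omega/K<(\pi+2)\mu/8$, this equilibrium eventually lies in $\Delta(\pi/2)$.

On the other hand, if all degrees are at most $\mu'n$ and $\Omega/K>\pi\mu'/4$, then eventually there is no stable equilibrium.
\end{theorem}

\begin{remark}\label{rem:dense}
For a $\mu$-dense network one can always take $\lambda=1-\mu$. Indeed, on vectors with zero sum, $A$ has the same quadratic form as $-I-A^c$, where the complement $A^c$ has norm at most $(1-\mu)n$. Hence for every $\mu>1/2$ there is eventually a unique stable equilibrium in the nonempty window
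\[
\frac\pi4(1-\mu)<\frac\Omega K<\frac\pi4\mu .
\]
\end{remark}

We turn to WSG networks and write $\Omega=\kappa pK$, as in~\cite{Ling20}. Let $p_c=0.6809\ldots$ be the unique root in $(0,1)$ of $\sin(\pi p)(2-\cos\pi p)=\pi p$. For $p<p_c$, define $y_*\in(0,\pi)$ and $\kappa_*(p)$ by
\begin{equation}\label{eq:boundary}
\frac{y_*}{\sin y_*}=\frac{\pi p}{\pi p-\sin\pi p}-\frac1{1-\cos\pi p},
\qquad
\kappa_*(p)=\frac{\sin\pi p}{\pi p}\cdot\frac{y_*+\sin y_*}{4}.
\end{equation}
For $p\ge p_c$, put $\kappa_*(p)=0$.

\begin{theorem}\label{thm:ring}
Consider the WSG networks of fixed density $p\in(0,1)$, with $\Omega=\kappa pK$ and $\kappa>0$.
\begin{enumerate}[(a)]
\item If $\kappa<\kappa_*(p)$, then eventually there are at least three stable equilibria. Moreover, the trajectory with $\theta_j(0)=2\pi j/n$ eventually converges to a stable equilibrium that is $o(1)$-twisted and lies outside $\Delta(\pi)$.
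\item If $\kappa>\kappa_*(p)$, there is $\delta=\delta(p,\kappa)>0$ such that eventually no stable equilibrium is $\delta$-twisted.
\item There is an absolute constant $p_0>0$ such that, if $p<p_0$ and $\kappa_*(p)<\kappa<\pi/4$, then eventually there is exactly one stable equilibrium.
\end{enumerate}
\end{theorem}

Three families of examples show how far Theorem~\ref{thm:main} can be improved.
\begin{enumerate}[(i)]
\item \emph{The lower constant.} The second largest eigenvalue of a WSG network is $(\pi^{-1}\sin\pi p+o(1))n$. Theorem~\ref{thm:ring}(a) gives multistability whenever
\[
\frac\Omega K<\frac{y_*+\sin y_*}4\cdot\frac{\sin\pi p}{\pi}.
\]
As $p\to0$, equation~\eqref{eq:boundary} gives $\pi-y_*\sim\pi^3p^2/4$, and so $y_*+\sin y_*=\pi-O(p^6)$. Thus the constant on the left of~\eqref{eq:main} cannot be replaced by any smaller number.

\item \emph{The upper constant.} Apply the last part of Theorem~\ref{thm:main} to regular networks of degree $\mu n+O(1)$. This shows that the constant on the right of~\eqref{eq:main} cannot be increased, for any $\mu$.

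\item \emph{The connectivity $1/2$.} Join two cliques of size $n/2$ by a perfect matching. The result is connected and $1/2$-dense. At an equilibrium, the sum of the $\omega_i$ over one clique has modulus at most $K/2$. By the central limit theorem, the probability of this tends to zero for every $\Omega>0$. So no window like that of Remark~\ref{rem:dense} exists at $\mu=1/2$.
\end{enumerate}

The results have the following limits. We have not computed $p_0$. For $p\ge p_0$, we obtain uniqueness on the ring only from Theorem~\ref{thm:main}, that is, for
\[
\bar\kappa(p):=\frac{\sin\pi p}{4p}<\kappa<\frac\pi4.
\]
Between $\kappa_*$ and $\bar\kappa$ we then exclude only nearly twisted states. We do not claim that the lower endpoint in Remark~\ref{rem:dense} is optimal for a given $\mu$. Nor do we prove that a unique stable equilibrium attracts almost every trajectory.

\section{Numerics}\label{s:numerics}

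The following values come from solving the scalar equation~\eqref{eq:boundary}. They are not simulations, and the proofs do not use them.
\begin{center}
\begin{tabular}{l|ccccc}
$p$ & 0.2 & 0.3 & 0.4 & 0.5 & 0.6\\ \hline
$\kappa_*(p)$: twisted states are lost & 0.734 & 0.667 & 0.568 & 0.432 & 0.258\\
$\bar\kappa(p)$: Theorem~\ref{thm:main} applies & 0.735 & 0.674 & 0.594 & 0.500 & 0.396
\end{tabular}
\end{center}
For example, take $p=1/2$. The twist survives for $\kappa<0.432$. The only stable equilibrium lies in $\Delta(\pi/2)$ for $0.5<\kappa<0.642$, and there is no stable equilibrium for $\kappa>0.786$. These regimes occur in the order seen in~\cite{Ling20}. That experiment has $n=100$, and we do not estimate the finite-size corrections.

\section{Proofs}\label{s:proofs}

By rescaling time we take $K=1$. All $o(1)$ estimates hold almost surely. Sequences of equilibria may be indexed by any infinite set of values of $n$.

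\subsection{The local field of a stable equilibrium}

In terms of the local field, the model reads $\dot\theta_j=\omega_j-\im(s_j\bar h_j)$. Put $q_j=s_j\cdot h_j$, and define $T:\RR^n\to\CC^n$ by $(Tz)_j=\mi s_jz_j$. Then
\begin{equation}\label{eq:J}
n^{-1}J(\theta)=\diag(q)-T^*WT .
\end{equation}
At a stable equilibrium, $J$ is positive semidefinite and its kernel consists of the constants. Hence $q_j=J_{jj}/n>0$. Since $s_j\bar h_j=q_j+\mi\omega_j$, we get
\begin{equation}\label{eq:slave}
|h_j|>|\omega_j|,\qquad q_j=\sqrt{|h_j|^2-\omega_j^2},\qquad s_j=F(h_j,\omega_j),
\end{equation}
where
\[
F(h,\xi)=\frac h{|h|}\exp\big(\mi\arcsin(\xi/|h|)\big).
\]
We extend $F$ to all $h\neq0$ and $\xi\in\RR$ by truncating $\xi/|h|$ to $[-1,1]$.

For $r\ge0$, let $y=y(r)=2\arcsin\min\{1,\Omega/r\}$, with $y(0)=\pi$, and define
\begin{equation}\label{eq:response}
d(r)=\frac{4\Omega}{y+\sin y},\qquad \beta(r)=\frac{4\Omega}{y-\sin y}-d(r),\qquad \rho(r)=\frac r{d(r)}.
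\end{equation}
The function $d$ equals $4\Omega/\pi$ on $[0,\Omega]$ and increases strictly to infinity on $[\Omega,\infty)$. Also $\beta(r)>0$ for $r>\Omega$.

Let $\xi$ be uniform on $[-\Omega,\Omega]$. The substitution $\xi=r\sin\phi$ gives
\[
\EE\sqrt{(1-\xi^2/r^2)_+}=\frac r{2\Omega}\int_{-y/2}^{y/2}\cos^2\phi\,\mathrm d\phi=\rho(r).
\]
So $\rho$ is increasing and at most $1$. By symmetry,
\[
\EE F(h,\xi)=M(h):=h/d(|h|).
\]
For $|h|\ge\Omega$, define a real-linear map of $\CC$ by
\begin{equation}\label{eq:chi}
\chi(h)v=\EE\,\frac{(\mi F\cdot v)\,\mi F}{\sqrt{|h|^2-\xi^2}},\qquad F=F(h,\xi).
\end{equation}
By the same substitution, $h$ and $\mi h$ are eigenvectors of $\chi(h)$, with eigenvalues $(y-\sin y)/(4\Omega)$ and $(y+\sin y)/(4\Omega)$. Therefore
\begin{equation}\label{eq:chiinv}
v\cdot\chi(h)^{-1}v=d(|h|)\,|v|^2+\beta(|h|)\Big(v\cdot\frac h{|h|}\Big)^2 .
\end{equation}
For a vector $h$ with all $|h_j|\ge\Omega$, we let $\chi(h)$ act entrywise and put
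\[
\cL_h=\chi(h)^{-1}-W\quad\text{on }\CC^n=\RR^{2n}.
\]

The local field of an equilibrium depends on all the frequencies. The next lemma allows us to average over them nevertheless.

\begin{lemma}\label{lem:lln}
Let $\mathcal H_n=\{Wv:v\in\CC^n,\ \|v\|_\infty\le1\}$. Almost surely, for every continuous $G:\CC\times\RR\to\CC$,
\[
\frac1n\sum_{j\in S}\big(G(h_j,\omega_j)-\bar G(h_j)\big)\to0,\qquad\text{where }\bar G(h):=\EE G(h,\xi).
\]
The convergence is uniform over $h\in\mathcal H_n$ and over sets $S$ that are neighborhoods of nodes or intervals of indices.
\end{lemma}

\begin{proof}
The arguments of $G$ stay in a compact set, and $\max_j|\omega_j-\xi_j|\to0$. So we may replace $\omega_j$ by $\xi_j$. By approximation from a countable dense family, it suffices to treat one Lipschitz function $G$.

The squares of the eigenvalues of $W$ sum to at most $1$. Thus at most $\varepsilon^{-2}$ eigenvalues exceed $\varepsilon$ in modulus, and $\mathcal H_n$ lies within $\|\cdot\|$-distance $\varepsilon$ of the unit ball of their eigenspace. It follows that $\mathcal H_n$ has a deterministic $4\varepsilon$-net whose size is bounded in terms of $\varepsilon$ alone.

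Moving $h$ to the net changes the sum by $O(\varepsilon)$. For a fixed net point and a fixed $S$, Hoeffding's inequality bounds the probability of a deviation $\varepsilon$ by $4e^{-c\varepsilon^2n}$. There are $O(n^2)$ sets $S$. A union bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{lemma}\label{lem:field}
Almost surely, every sequence of stable equilibria satisfies
\[
\|h-WM(h)\|_\infty\to0.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lln} to the continuous function $G=\min\{1,|h|/\varepsilon\}F$. By~\eqref{eq:slave}, we have $G(h_j,\omega_j)=s_j$ unless $|\omega_j|<\varepsilon$. This exception concerns $O(\varepsilon n)$ indices. Also $|\bar G-M|=O(\varepsilon)$. Hence $\|Ws-WM(h)\|_\infty\le O(\varepsilon)+o(1)$ for every $\varepsilon>0$.
\end{proof}

\subsection{Existence of an equilibrium near a self-consistent field}

\begin{lemma}\label{lem:local}
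Fix $c>0$. Let $h^*\in\CC^n$ be deterministic vectors such that
\[
h^*=WM(h^*),\qquad \min_j|h_j^*|\ge\Omega+c,\qquad\lambda_2(\cL_{h^*})\ge c .
\]
Define $\theta^*$ by $e^{\mi\theta_j^*}=F(h^*_j,\xi_j)$. Then eventually there is a stable equilibrium $\hat\theta$ with $\|\hat\theta-\theta^*\|_\infty=o(1)$. Moreover, for some $\varepsilon_0>0$ independent of $n$, eventually every trajectory with $\|\theta(0)-\theta^*\|_\infty\le\varepsilon_0$ converges to a rotation of $\hat\theta$.
\end{lemma}

\begin{proof}
Note that $|h_j^*|\le1$. By Hoeffding's inequality, the local field of $\theta^*$ is $h^*+o(1)$ in the maximum norm. So the vector field at $\theta^*$ is $o(1)$ in that norm. By~\eqref{eq:J},
\[
H:=n^{-1}J(\theta^*)=Q-T^*WT+o(1),\qquad Q=\diag\Big(\sqrt{|h^*_j|^2-\xi_j^2}\Big)\succeq cI,
\]
where the error is a diagonal matrix.

We first bound $\lambda_2(H)$ from below. The operator $\chi=\chi(h^*)$ is bounded above and below, and $I-\chi^{1/2}W\chi^{1/2}=\chi^{1/2}\cL_{h^*}\chi^{1/2}$. Hence the second largest eigenvalue of $\chi^{1/2}W\chi^{1/2}$ is at most $1-c_1$, for a constant $c_1\in(0,1)$.

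Put $B=TQ^{-1/2}$. By~\eqref{eq:chi}, $BB^*$ is block diagonal, with independent bounded blocks and mean $\chi$. Let $U\Lambda U^*$ be the spectral part of $W$, acting on $\RR^{2n}$, whose eigenvalues exceed $\varepsilon$ in modulus. The matrix $U$ has at most $2\varepsilon^{-2}$ orthonormal columns. Each has maximum norm at most $1/\varepsilon$, because $\|Wv\|_\infty\le\|v\|$. Hoeffding's inequality therefore gives
\[
\Gamma:=U^*BB^*U=\Gamma_0+o(1),\qquad\Gamma_0:=U^*\chi U .
\]
The nonzero eigenvalues of $B^*U\Lambda U^*B$ are those of $\Gamma^{1/2}\Lambda\Gamma^{1/2}$. Likewise, the nonzero eigenvalues of $\chi^{1/2}U\Lambda U^*\chi^{1/2}$ are those of $\Gamma_0^{1/2}\Lambda\Gamma_0^{1/2}$. By Weyl's inequality, the second largest eigenvalue of $B^*WB$ is thus at most $1-c_1+O(\varepsilon)+o(1)$. Fix a small $\varepsilon$. Since $Q-T^*WT=Q^{1/2}(I-B^*WB)Q^{1/2}$, eventually $\lambda_2(H)\ge c_2$ for a constant $c_2>0$.

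Next we pass to the maximum norm. The matrix $H$ annihilates constants, so $\|e^{-tH}z\|\le e^{-c_2t}\|z\|$ when $z$ has zero sum. We also have $\|T^*WTz\|_\infty\le\|z\|$. Duhamel's formula for the diagonal part of $H$ now gives
\begin{equation}\label{eq:semigroup}
\|e^{-tH}z\|_\infty\le e^{-ct/2}\|z\|_\infty+\|z\|\int_0^te^{-c(t-\tau)/2}e^{-c_2\tau}\,\mathrm d\tau\le Ce^{-c_3t}\|z\|_\infty .
\end{equation}
In particular, $H^{-1}$ is uniformly bounded in the maximum norm on zero-sum vectors.

The vector field always has zero sum. At $\theta^*+z$ it equals $f_0-Hz+N(z)$, where $\|f_0\|_\infty=o(1)$ and $N(0)=0$. On the ball $\|z\|_\infty\le\varepsilon$, the map $N$ has Lipschitz constant $O(\varepsilon)$, uniformly in $n$. So $z\mapsto H^{-1}(f_0+N(z))$ is a contraction on a small fixed ball of zero-sum vectors, and its fixed point is $o(1)$. This gives $\hat\theta$. It is stable because $n^{-1}J(\hat\theta)=H+o(1)$. Finally, \eqref{eq:semigroup} and Gronwall's inequality show that it attracts a ball of fixed radius, up to the conserved mean phase.
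\end{proof}

\subsection{Uniqueness for widely spread frequencies}\label{ss:unique}

Call a sequence of stable equilibria \emph{aligned} if, after suitable rotations, $m=M(h)$ satisfies $\|m-|m|\|\to0$.

\begin{lemma}\label{lem:aligned}
Let the networks be $\mu$-dense, and fix $r_0>\Omega$. Let $h^*$ be deterministic real vectors with $h^*=W\rho(h^*)$ and $\min_jh_j^*\ge r_0$. Define $\theta^*$ as in Lemma~\ref{lem:local}. Almost surely, every aligned sequence satisfies $\|\theta-\theta^*\|_\infty\to0$ after rotation.
\end{lemma}

\begin{proof}
Put $r=|h|$, so that $|m|=\rho(r)$. Alignment and Lemma~\ref{lem:field} give $h=W\rho(r)+o(1)$ in the maximum norm. The vector $W\rho(r)$ is nonnegative, so
\[
h=r+o(1),\qquad r=W\rho(r)+o(1).
\]
By~\eqref{eq:slave} and Lemma~\ref{lem:lln}, every entry of $W\rho(r)$ is at least $\mu\,\EE\rho(|\xi|)-o(1)$. Thus $\tau=\min_jr_j/h_j^*$ is bounded away from zero.

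Suppose that $\tau\le1-\varepsilon$ along a subsequence. For $x\in[r_0,1]$ we have $d(\tau x)<d(x)$. By compactness, $\rho(\tau x)\ge(\tau+c)\rho(x)$ for a constant $c>0$. Hence
\[
r\ge W\rho(\tau h^*)-o(1)\ge(\tau+c)h^*-o(1),
\]
which contradicts the definition of $\tau$. The same argument with the inequalities reversed gives $\max_jr_j/h_j^*\le1+o(1)$. So $\|h-h^*\|_\infty\to0$, and the claim follows from~\eqref{eq:slave}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=4\Omega/\pi-\lambda>0$. For $h\in\CC^n$, consider the real $n\times n$ matrix
\[
L_h=\diag\big(d(|h_j|)\big)-W .
\]
Since $d\ge4\Omega/\pi$, we have
\begin{equation}\label{eq:key}
\lambda_2(L_h)\ge\gamma\qquad\text{for every }h.
\end{equation}

\emph{Existence.} As $d(\Omega)<\mu$, we can choose $r_0>\Omega$ with $d(r_0)<\mu$. For large $n$, the constant vector $r_0$ satisfies $W\rho(r_0)\ge r_0$. Iterating the bounded monotone map $h\mapsto W\rho(h)$ gives a real fixed point $h^*\ge r_0$.

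Now $L_{h^*}\rho(h^*)=0$. By~\eqref{eq:key}, zero is the smallest eigenvalue of $L_{h^*}$. By~\eqref{eq:chiinv}, $\cL_{h^*}$ acts as $L_{h^*}+\diag\beta(h^*)$ on real parts and as $L_{h^*}$ on imaginary parts. Thus
\begin{equation}\label{eq:gap}
\lambda_2(\cL_{h^*})\ge\min\Big\{\lambda_2(L_{h^*}),\ \min_{[r_0,1]}\beta\Big\},
\end{equation}
and Lemma~\ref{lem:local} gives a stable equilibrium $\hat\theta$.

If $\Omega<(\pi+2)\mu/8$, then $d(\sqrt2\,\Omega)<\mu$, and we may take $r_0>\sqrt2\,\Omega$. In that case $|\theta_j^*|\le\arcsin(\Omega/r_0)<\pi/4$, so eventually $\hat\theta\in\Delta(\pi/2)$.

\emph{Uniqueness.} Take any sequence of stable equilibria and put $m=M(h)$. By Lemma~\ref{lem:field},
\[
L_hm=h-Wm=o(1).
\]
The off-diagonal entries of $L_h$ are nonpositive. By the Perron--Frobenius theorem, its smallest eigenvalue has a nonnegative eigenvector $\varphi$. By~\eqref{eq:key}, the distance from $m$ to $\CC\varphi$ is at most $\|L_hm\|/\gamma=o(1)$. So the sequence is aligned. By Lemmas~\ref{lem:aligned} and~\ref{lem:local}, its members are eventually attracted to rotations of $\hat\theta$. Being equilibria, they are rotations of $\hat\theta$.

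\emph{Nonexistence.} If all degrees are at most $\mu'n$, Lemma~\ref{lem:field} gives
\[
\|h\|_\infty\le\frac{\pi\mu'}{4\Omega}\|h\|_\infty+o(1).
\]
For $\Omega>\pi\mu'/4$ this forces $\|h\|_\infty\to0$, which contradicts~\eqref{eq:slave}.
\end{proof}

\subsection{Twisted equilibria on circulant networks}\label{ss:twist}

On a WSG network, the vectors $(e^{\mi lx_j})_j$ are eigenvectors of $W$. The eigenvalues $w_{l,n}$ satisfy $|w_{l,n}|\le1/|l|$ for $1\le|l|\le n/2$. They converge to
\[
w_0=p,\qquad w_l=\frac{\sin l\pi p}{l\pi},\qquad\text{where } w_0>w_1>\sup_{|l|\ge2}w_l .
\]
We also write $W$ for the limiting operator $(Wf)(x)=\frac1{2\pi}\int_{x-\pi p}^{x+\pi p}f(t)\,\mathrm dt$, and define $\cL_h$ accordingly. A \emph{stable profile} is a continuous function $h$ on the circle such that
\[
|h|\ge\Omega,\qquad h=WM(h),\qquad\cL_h\succeq0 .
\]

\begin{lemma}\label{lem:limit}
Almost surely, every sequence of stable equilibria has a subsequence whose local fields converge uniformly to a stable profile.
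\end{lemma}

\begin{proof}
We have $|h_{j+1}-h_j|\le4/n$. So the interpolated fields have a uniformly convergent subsequence, with limit $h$. Every arc eventually contains frequencies arbitrarily close to $\Omega$, so~\eqref{eq:slave} gives $|h|\ge\Omega$. Lemma~\ref{lem:field} gives $h=WM(h)$.

Take a continuous complex function $f$ and $\varepsilon>0$, and put $z_j=(\mi s_j\cdot f(x_j))/(q_j+\varepsilon)$. Stability and~\eqref{eq:J} give
\[
\lag Tz,WTz\rag\le\frac1n\sum_jq_jz_j^2\le\lag f,Tz\rag .
\]
Define $\chi_\varepsilon$ by adding $\varepsilon$ to the denominator in~\eqref{eq:chi}. The vectors $Tz$ are uniformly bounded. Approximating $f$ by step functions and using Lemma~\ref{lem:lln}, we see that their averages over arcs converge to those of $\chi_\varepsilon(h)f$. So $Tz$ converges weakly and $WTz$ converges uniformly. Therefore
\[
\lag\chi_\varepsilon f,W\chi_\varepsilon f\rag\le\lag f,\chi_\varepsilon f\rag .
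\]
Let $\varepsilon\to0$ by dominated convergence, and take $f=\chi(h)^{-1}v$. This gives $\lag v,\cL_hv\rag\ge0$ for every continuous $v$.
\end{proof}

We now compute $\cL_h$ for $h=re^{\mi x}$ with $r\ge\Omega$. This field is self-consistent exactly when $d(r)=w_1$, that is, when
\begin{equation}\label{eq:y}
y+\sin y=\frac{4\kappa p}{w_1}.\qquad\text{In that case}\quad\beta(r)=b:=\frac{2w_1\sin y}{y-\sin y}.
\end{equation}
By~\eqref{eq:chiinv} and Parseval's identity,
\begin{equation}\label{eq:fourier}
\lag v,\cL_hv\rag=\sum_l(w_1-w_l)|\hat v_l|^2+\frac b4\sum_l\big|\hat v_{1+l}+\overline{\hat v_{1-l}}\big|^2 .
\end{equation}
The coefficient $\hat v_1$ contributes $b(\re\hat v_1)^2$, whose null direction is the rotation. The pair $(\hat v_{-1},\hat v_3)$ contributes a positive definite form when $b>0$. The pairs $(\hat v_{1-l},\hat v_{1+l})$ with $l\ge3$ contribute uniformly positive forms.

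Put $g_0=w_0-w_1$ and $g_2=w_1-w_2=w_1(1-\cos\pi p)$. The remaining pair $(\overline{\hat v_0},\hat v_2)$ has matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}b/2-g_0&b/2\\ b/2&b/2+g_2\end{pmatrix},\qquad\text{with determinant }\ \frac b2(g_2-g_0)-g_0g_2 .
\end{equation}
With $a=\pi p$, we have $\pi(g_2-g_0)=\sin a\,(2-\cos a)-a$. This vanishes at $a=0$, is negative at $a=\pi$, and has derivative $2\cos a\,(1-\cos a)$. So $g_2>g_0$ exactly when $p<p_c$. For $p\ge p_c$ the determinant is negative. For $p<p_c$ it has the sign of $b-b_*$, where
\[
b_*=\frac{2g_0g_2}{g_2-g_0}.
\]
By~\eqref{eq:y}, $b>b_*$ is equivalent to
\[
\frac y{\sin y}<1+\frac{w_1}{g_0}-\frac{w_1}{g_2}=\frac{y_*}{\sin y_*}.
\]
Both $y/\sin y$ and $y+\sin y$ increase on $(0,\pi)$. Hence the matrix~\eqref{eq:block} is positive definite for $\kappa<\kappa_*(p)$. For $\kappa>\kappa_*(p)$, either~\eqref{eq:y} has no solution or the matrix has a negative eigenvalue.

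\begin{proof}[Proof of Theorem~\ref{thm:ring}(a) and (b)]
(a) Since $\kappa<\kappa_*$, the equation $d(r)=w_1$ has a solution $r>\Omega$. Choose $r_n\to r$ with $d(r_n)=w_{1,n}$. Formula~\eqref{eq:fourier} also holds for the discrete Fourier transform, with $w_{l,n}$ in place of $w_l$ and $\beta(r_n)$ in place of $b$. So $h_j^*=r_ne^{\mi x_j}$ and its conjugate satisfy the hypotheses of Lemma~\ref{lem:local}.

For every $\kappa<\pi/4$, the constant real field with $d(h^*)=w_{0,n}$ also satisfies them. This follows from~\eqref{eq:gap}, because here $L_{h^*}=w_{0,n}I-W$. We obtain three stable equilibria, distinguished by their local fields. The first has phases
\[
\hat\theta_j=x_j+\arcsin(\xi_j/r)+o(1).
\]
It is $o(1)$-twisted. Its phases become dense in the circle, since every arc contains nodes with $\xi_j$ close to zero.

To follow the trajectory, let $\phi(t,\xi)$ solve
\[
\partial_t\phi=\xi-w_1R(t)\sin\phi,\qquad R(t)=\EE\cos\phi(t,\xi),\qquad\phi(0,\xi)=0 .
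\]
The solution is continuous and odd in $\xi$, so it suffices to consider $\xi\in[0,\Omega]$. On the region $0\le\phi\le\pi/2$ the system is cooperative: raising the other phases lowers $R$ and so raises $\partial_t\phi$. Zero is a subsolution, and $\phi^*=\arcsin(\xi/r)$ is stationary. By the comparison principle, $\phi$ increases in $t$ and stays below $\phi^*$.

The limit of $\phi$ is stationary. So it equals $\arcsin(\xi/r')$, where $r'=w_1R(\infty)\ge r$ and $r'=w_1\rho(r')$. Thus $d(r')=w_1$ and $r'=r$. By Dini's theorem the convergence is uniform. Fix $t_0$ with $\sup_\xi|\phi(t_0,\xi)-\phi^*(\xi)|<\varepsilon_0/2$, where $\varepsilon_0$ comes from Lemma~\ref{lem:local}.

Consider the phases $x_j+\phi(t,\xi_j)$. Hoeffding's inequality on a fine grid of times shows that their local field is $w_1R(t)e^{\mi x_j}+o(1)$, uniformly in $j$ and $t\le t_0$. So they solve~\eqref{model} up to an error $o(1)$. The vector field is $2$-Lipschitz in the maximum norm. By Gronwall's inequality, the true trajectory is eventually within $\varepsilon_0$ of $\theta^*$ at time $t_0$. Lemma~\ref{lem:local} now gives its convergence.

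(b) The stable profiles form a deterministic set that is bounded and closed in the uniform norm. By the computation above, this set contains no function $ze^{\pm\mi x}$. These functions form a union of two finite-dimensional subspaces, so the two sets are at positive distance. Take $\delta$ smaller than that distance and apply Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Exclusion of all other stable profiles for small density}

\begin{lemma}\label{lem:rigid}
If $p$ is sufficiently small and $\kappa_*(p)<\kappa\le\bar\kappa(p)$, then every stable profile has constant argument.
\end{lemma}

\begin{proof}
We show that a profile with nonconstant argument is close to a twisted one, and that its deviations can only make it less stable.

Divide $W$, $h$ and $\Omega$ by $p$. This divides $d$ and $\beta$ by $p$ and leaves $m=M(h)$ unchanged. Now $w_0=1$ and $\Omega=\kappa\in[1/2,1]$. Write $g=g_0$. As $p\to0$, we have $g\asymp p^2$, $g_2\sim3g$, and $w_l\le w_2$ for all $|l|\ge2$. All implied constants below are absolute.

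Put $t=\pi-y$. By~\eqref{eq:response},
\[
d=\frac{4\kappa}{\pi-t+\sin t},\qquad\beta=\frac{8\kappa\sin t}{(\pi-t)^2-\sin^2t},\qquad\rho=\frac{\pi-t+\sin t}{4\cos(t/2)} .
\]
Near $t=0$ we can use $\beta$ as an analytic coordinate and write $d-4\kappa/\pi=\Phi(\beta)$. For small $\beta\ge0$,
\begin{equation}\label{eq:cubic}
\Phi\asymp\beta^3,\qquad\Phi'\asymp\beta^2,\qquad\Phi''\asymp\beta,\qquad\Big|\frac{\mathrm d\rho}{\mathrm d\beta}\Big|\lesssim\beta .
\end{equation}
Since $\kappa\le\bar\kappa$, equation~\eqref{eq:y} has a solution. Let $b$ and $\rho_b$ be the corresponding values of $\beta$ and $\rho$. Since $\kappa>\kappa_*$, we have $0\le b<b_*\lesssim g$. Hence
\[
\eta:=w_1-4\kappa/\pi=\Phi(b)\lesssim g^3 .
\]

Suppose that $h$ is a stable profile with nonconstant argument. From now on, $d$ and $\beta$ denote the functions $d(|h(x)|)$ and $\beta(|h(x)|)$, and $V=d-4\kappa/\pi$. At a maximum point of $|h|$, self-consistency gives $|h|\le\rho(|h|)$, that is, $d\le1$. So $0\le V\le g+\eta\le2g$ everywhere. In particular, \eqref{eq:cubic} applies and $\beta^3\lesssim g$.

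\medskip
{\bf Step 1: $V$ has small mean.} The operator $L=d-W$ annihilates $\re m$ and $\im m$. These functions are linearly independent, because $m$ is continuous, never vanishes, and has nonconstant argument. For the same reason $\lag|m|,W|m|\rag>\lag m,Wm\rag$, so $\lag|m|,L|m|\rag<0$. Thus $L$ is nonpositive on the three-dimensional span of $\re m$, $\im m$ and $|m|$. This span contains a plane $E$ of functions with mean zero.

For $f\in E$, write $f=f_1+f_2$, where $f_1$ is the projection on the span of $\cos x$ and $\sin x$. Since $L=V-\eta+(w_1-W)$ and $g_2-\eta\ge g$,
\[
\int Vf^2+g\|f_2\|^2\le\eta\|f_1\|^2 .
\]
So $f\mapsto f_1$ is injective on $E$, and hence onto that span. Moreover,
\[
\int Vf_1^2\le2\int Vf^2+4g\|f_2\|^2\le4\eta\|f_1\|^2 .
\]
Adding the cases $f_1=\cos x$ and $f_1=\sin x$ gives $\int V\le4\eta$.

If $b=0$, then $V=\beta=0$, and $|m|$ is a negative direction of $\cL_h$. This is impossible, so $b>0$.

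\medskip
{\bf Step 2: fluctuations lower the mean of $\beta$.} Put
\[
u=d-w_1=\Phi(\beta)-\Phi(b),\qquad D=\int(\beta-b)^2(\beta+b).
\]
By Step 1, $D\le\int(\beta+b)^3\lesssim g^3$. By~\eqref{eq:cubic}, $|u|\lesssim|\beta-b|(\beta+b)^2$. The Cauchy--Schwarz inequality and the bound $(\beta+b)^3\lesssim g$ give, respectively,
\begin{equation}\label{eq:u}
\Big(\int|u|\Big)^2\lesssim g^3D,\qquad\|u\|^2\lesssim gD .
\end{equation}
Self-consistency reads $(W-w_1)m=um$. In particular $g\hat m_0=\int um$. The functions $u$ and $|m|-\rho_b$ have the same sign, since $d$ and $\rho$ both increase with $|h|$. Therefore
\[
\rho_b^2\int u\le\int u|m|^2=\sum_l(w_l-w_1)|\hat m_l|^2\le g|\hat m_0|^2\le\frac1g\Big(\int|u|\Big)^2 .
\]
As $\rho_b\ge\pi/4$, we obtain
\begin{equation}\label{eq:meanu}
\int u\le Cg^2D .
\end{equation}
Taylor's formula and~\eqref{eq:cubic} give $u\ge\Phi'(b)(\beta-b)+c(\beta-b)^2(\beta+b)$ with $c>0$. Integrate this, and use~\eqref{eq:meanu} and $0<\Phi'(b)\lesssim g^2$. For small $g$ we find a constant $c'>0$ such that
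\begin{equation}\label{eq:jensen}
\int\beta\le b-c'D/g^2 .
\end{equation}

\medskip
{\bf Step 3: the argument is nearly linear.} Let $P=\hat m_1e^{\mi x}+\hat m_{-1}e^{-\mi x}$. We have $|w_l-w_1|\ge g$ for $l\ne\pm1$. So~\eqref{eq:u} gives
\[
\|m-P\|^2\le\|u\|^2/g^2\lesssim D/g .
\]
By~\eqref{eq:cubic}, $\||m|-\rho_b\|^2\lesssim D$. Since $|P|\le2$, it follows that $\||P|^2-\rho_b^2\|^2\lesssim D/g$. The second Fourier coefficient of $|P|^2$ then gives $|\hat m_1\hat m_{-1}|^2\lesssim D/g$.

After conjugating and rotating $h$, we may assume that $\hat m_1$ is real and $\hat m_1\ge|\hat m_{-1}|$. Since $\|m\|\ge\pi/4$ and $D/g\lesssim g^2$, we have $\hat m_1\ge1/2$ for small $g$. Hence $\|m-\hat m_1e^{\mi x}\|^2\lesssim D/g$. The direction $\sigma=m/|m|$ therefore satisfies
\begin{equation}\label{eq:direction}
\|\sigma^2-e^{2\mi x}\|^2\lesssim D/g .
\end{equation}

\medskip
{\bf Step 4: an unstable direction.} Let $\zeta=g/g_2$, which tends to $1/3$. Take
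\[
v=1-\zeta e^{2\mi x},\qquad v'=\mi(1+\zeta e^{2\mi x}).
\]
At every point,
\[
|v|^2+|v'|^2=2(1+\zeta^2),\qquad(v\cdot\sigma)^2+(v'\cdot\sigma)^2=(1-\zeta)^2+\zeta|\sigma^2-e^{2\mi x}|^2 .
\]
Also $\lag v,Wv\rag+\lag v',Wv'\rag=2(1+\zeta^2w_2)$ and $2g-2\zeta^2g_2=(1-\zeta)^2b_*$. By~\eqref{eq:chiinv},
\begin{align*}
\lag v,\cL_hv\rag+\lag v',\cL_hv'\rag
&=(1-\zeta)^2\Big(\int\beta-b_*\Big)+2(1+\zeta^2)\int u+\zeta\int\beta\,|\sigma^2-e^{2\mi x}|^2\\
&\le(1-\zeta)^2\Big(b-b_*-\frac{c'D}{g^2}\Big)+\frac{CD}g .
\end{align*}
The inequality uses~\eqref{eq:meanu}, \eqref{eq:jensen} and~\eqref{eq:direction}. Since $b<b_*$, the right side is negative once $g$ is below an absolute constant. This contradicts $\cL_h\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}(c)]
We return to the original normalization. For $\bar\kappa(p)<\kappa<\pi/4$, apply Theorem~\ref{thm:main} with $\mu$ slightly below $p$ and $\lambda$ slightly above $w_1$.

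Now let $\kappa_*(p)<\kappa\le\bar\kappa(p)$. Let $\hat\theta$ be the stable equilibrium obtained from the constant field in the proof of part (a), which needed only $\kappa<\pi/4$. Suppose that another stable equilibrium exists for infinitely many $n$. By Lemmas~\ref{lem:limit} and~\ref{lem:rigid}, a subsequence of these equilibria is aligned. By Lemmas~\ref{lem:aligned} and~\ref{lem:local}, its members are eventually rotations of $\hat\theta$. This is a contradiction.
\end{proof}

\end{document}
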